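# A Tight Asymptotic Bound for the Weber Point in the Euclidean Capacitated Traveling Salesmen Location Problem with Independent Customers

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility must be placed before its customers are known. The customers are then served by optimal tours, each visiting at most $q$ of them. The classical approach disregards the tours and selects the *Weber point*, which minimizes the expected sum of the distances to the customers. We determine how much this can lose when many tours are needed. For independent customers in the Euclidean plane, the expected routing cost at the Weber point is at most $1+c^*+O(N^{-1/2})$ times the optimum. Here $N\ge2$ is the expected number of customers divided by $q$, and $c^*=\max_{0<\theta\le\pi}(1-\cos\theta)/\theta\approx0.7246$. The bound is uniform in the capacity and in the distributions, and the constant is tight. If the mean demand is also centrally symmetric, the tight constant for the centre is $1+2/\pi$. With rectilinear distances, or with correlated customers, the tight constant for the Weber point is $2$. Finally, no planar location rule that is a continuous function of the normalized mean demand has an asymptotic worst-case ratio below $1.53$.

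**Keywords** Location-Routing · Traveling Salesmen Location Problem · Weber Point · Worst-Case Analysis

**Mathematics Subject Classification** 90B85 · 90B06 · 90C15 · 90C59

## 1 Introduction

Facilities are commonly located as if each customer were served by a direct trip, although deliveries are made on tours. The error caused by this simplification is one of the original motivations of *location-routing*; see [1] for a survey. It has been examined computationally in [2–4].

In the *Traveling Salesman Location Problem*, introduced in [5], one tour serves a random subset of the customers. A heuristic with worst-case ratio $3/2$ is given in [6], and its analysis is refined in [7]. Simchi-Levi [8] introduced the *Capacitated Traveling Salesmen Location Problem*, in which a tour serves at most $q$ customers. His heuristic computes no tours and has ratio at most $5/2-3/(2q)$. This guarantee is the same on networks, in the rectilinear plane and in the Euclidean plane. When many tours are needed, the classical routing bounds of [9, 10] give the ratio $2+o(1)$ in every metric (see Proposition 2.1). We know of no earlier guarantee below $2$ for the Weber point that is uniform in the capacity and in the positions of the customers.

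Bertazzi and Maggioni [11] study a planar variant with a circular service zone and recourse. They prove worst-case results for an adaptation of the heuristic of [8], and they propose a second-order cone model. Their routing costs are estimated by a continuous approximation in the spirit of [12]. Approximation algorithms for problems with several facilities are given in [13, 14]. For a fixed facility in the plane, near-optimal tours can be found in quasi-polynomial time [15, 16]. These results do not determine the true routing cost of a location chosen by a simple convex model.

We settle this question for the Weber point and large fleets. We use exact routing costs and impose no service zone. Let $N$ be the expected number of customers divided by $q$, and let

$$c^*:=\max_{0<\theta\le\pi}\frac{1-\cos\theta}{\theta}=0.72461\ldots$$

The maximum is attained at $\theta^*\approx2.331$. As $N\to\infty$, the worst-case ratios to the best location are as follows.

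| Distance | Customers | Location | Ratio |
|---|---|---|---|
| Euclidean, fixed dimension $d\ge2$ | independent | Weber point | exactly $1+c^*$ |
| Euclidean, fixed dimension $d\ge2$ | independent, centrally symmetric mean demand | centre | exactly $1+2/\pi$ |
| Euclidean plane | correlated | Weber point | exactly $2$ |
| Rectilinear plane | independent | Weber point | exactly $2$ |
| Euclidean plane | independent | any continuous function of the normalized mean demand | above $1.53$ |

The results for the Weber point also hold for a minimizer, over the whole space, of the function used in Simchi-Levi's heuristic. Hence the asymptotic optimality obtained in [8] for the Euclidean case cannot be uniform in the capacity and in the positions.

The main tool is a deterministic inequality for the cost of moving a facility. Its proof sets a price on spare capacity at the old site. Routes that pass near the new site supply this capacity, and routes that stay far from it use it. The number $2/(\pi c^*)=0.878\ldots$ is the Max-Cut constant of Goemans and Williamson [17], and it enters through the same trigonometric inequality. We also use tour partitioning [9, 10] and a lower-bound argument of Nie and Zhou [18]. Forming tours from pairs of paths with nearby endpoints has a precedent in [19].

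Section 2 defines the problem. Section 3 proves the inequality for moving the facility, and Section 4 derives the tight bounds. Section 5 treats general rules based on the mean demand.

## 2 Problem Description

Unless stated otherwise, we work in $\mathbb R^d$, $d\ge2$, with the Euclidean norm $|\cdot|$. We write $a^+=\max\{a,0\}$.

Let $q\ge1$ be an integer and $S$ a finite multiset of customers. We denote by $C(x,S)$ the minimum total length of closed tours through $x$ that serve $S$, with at most $q$ customers per tour. The number of tours is unrestricted. We denote by $T(S)$ the length of a shortest single tour through $S$. In every metric [9, 10],

$$\max\Big\{T(S\cup\{x\}),\ \frac2q\sum_{v\in S}|v-x|\Big\}\le C(x,S)\le T(S\cup\{x\})+\frac2q\sum_{v\in S}|v-x|. \tag{1}$$

Two tours with at most $q/2$ customers each can be merged. Thus some optimal solution has at most $2|S|/q+1$ tours, and

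$$|C(x,S)-C(y,S)|\le(4|S|/q+2)\,|x-y|. \tag{2}$$

In the stochastic problem there are finitely many potential customers. Each is either absent or present at a random position, and $S$ is the multiset of the positions of those present. The customers are *independent* if their states are mutually independent. This covers the model of [8], independent random positions, and deterministic instances. Define

$$z(x):=\mathbb E\,C(x,S),\qquad z^*:=\inf_u z(u),\qquad W(x):=\mathbb E\sum_{v\in S}|v-x|,\qquad N:=\frac{\mathbb E|S|}{q}.$$

We assume that $W$ is finite. A *Weber point* is a minimizer of $W$. When there are finitely many possible positions, finding one is a second-order cone program.

We call $x$ a *quasi-median* if

$$W(x)\le W(y)+q|x-y|\quad\text{for all }y. \tag{3}$$

Every Weber point is a quasi-median. Simchi-Levi's function, as described in [11], is $W(x)/q+(1-1/q)\psi(x)$. Here $\psi(x)$ is the expected distance from $x$ to the nearest customer present, counted as zero if there is none. Since $\psi$ is 1-Lipschitz, every unrestricted minimizer of this function is also a quasi-median.

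Let $x$ be a quasi-median, $u$ any point and $D=|x-u|$. Then $qND\le W(x)+W(u)\le2W(u)+qD$. By (1),

$$(N-1)D\le z(u). \tag{4}$$

The following benchmark is a direct consequence of the classical bounds.

**Proposition 2.1** *In any metric space and for any joint distribution with $N>1$, every quasi-median satisfies $z(x)\le\big(2+\frac4{N-1}\big)z^*$.*

*Proof* We have $T(S\cup\{x\})\le C(u,S)+2D$. Hence (1) and (3) give $z(x)\le z(u)+\frac2qW(u)+4D\le2z(u)+4D$. Now apply (4). □

## 3 The Cost of Moving the Facility

In this section $S$ is deterministic. Fix $x\ne u$ and put $D=|x-u|$. Let $\theta_v\in[0,\pi]$ be the angle between $v-x$ and $u-x$, with $\theta_v=\pi$ if $v=x$.

**Theorem 3.1** *Let $1/\sqrt3\le c\le1$ and $\omega_v:=\min\{2,c\theta_v\}$. There is a constant $K_d$, depending only on $d$, such that*

$$C(x,S)\le(1+c)\,C(u,S)+\frac{2D}{q}\Big(\sum_{v\in S}(1-\omega_v)\Big)^++K_dD\Big(1+\frac{|S|}q\Big)^{1-1/d}.$$

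Put $\mathcal E:=D(1+|S|/q)^{1-1/d}$, and let $\mathcal B$ be the closed ball of centre $u$ and radius $4D$. Implied constants in this section depend only on $d$.

We may assume that no customer is at $x$. Indeed, moving such customers to $x-\eta(u-x)$ preserves their angles, and the routing costs converge as $\eta\downarrow0$.

### 3.1 Loaded Paths

Give each customer weight $2/q$, so that a tour has capacity $2$. A *loaded path* is a polygonal path $P:[0,L]\to\mathbb R^d$, parametrized by length, together with finitely many *portions*. Portion $i$ is an amount $m_i>0$ of the weight of a customer $v_i$, placed at a time $t_i$ with $P(t_i)=v_i$. The *load* of $P$ is $\sum_im_i$. We allow $L=0$.

Loaded paths can be reversed and concatenated. By splitting a portion, a path can be cut at a customer with any prescribed division of its load. Splitting does not affect the final cost.

**Lemma 3.1** *Suppose that closed loaded paths through $x$, each of load at most $2$, carry the whole weight of $S$. Then $C(x,S)$ is at most their total length.*

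*Proof* Multiply all amounts by $q/2$. This gives a fractional assignment of the customers to paths that visit them, with at most $q$ units per path. The transportation polytope is integral, so there is an integral assignment with the same properties. □

**Lemma 3.2** *Consider $m$ paths with endpoints in $\mathcal B$. Each of the following can be done by adding segments in $\mathcal B$ of total length $O(Dm^{1-1/d})$:*

*(a) pair the paths, leaving at most one over, and join the final points in each pair;*

*(b) join all the paths, reversing some if necessary, into one closed path.*

*Proof* By Few's theorem [20], any $m$ points of $\mathcal B$ lie on a closed tour of length $O(Dm^{1-1/d})$. For (a), take alternate edges of such a tour through the final points. For (b), take a tour through all $2m$ endpoints, regarded as distinct vertices, and duplicate every second edge. Together with the paths, this is a connected multigraph with all degrees equal to four. It therefore has an Euler tour. □

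We next put an optimal solution for $u$ in a convenient form.

**Lemma 3.3** *The whole weight of $S$ is carried by a family of total length at most $C(u,S)+O(\mathcal E)$, consisting of:*

1. *long tours, which are closed paths through $u$ of load at most $2$ and length at least $8D$;*
2. *full paths, which start at $u$, stay in $\mathcal B$, avoid $x$ and have load exactly $1$;*
3. *at most one path that starts at $u$, stays in $\mathcal B$ and has load less than $1$.*

*Proof* Take an optimal solution for $u$ with at most $2|S|/q+1$ tours, and keep its long tours. Every other tour lies in $\mathcal B$. Cut it into two paths from $u$ of equal load.

Call one of these paths *light* if its load is less than $1$. While there are $m\ge2$ light paths, pair and join them by Lemma 3.2(a). Each pair gives a path from $u$ to $u$ of load less than $2$. If this load exceeds $1$, cut off an initial part of load $1$ and reverse the rest.

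Such a round costs $O(Dm^{1-1/d})$ and leaves at most $\lceil m/2\rceil\le2m/3$ light paths. All rounds together therefore cost $O(\mathcal E)$.

Every vertex of the resulting paths is a customer or $u$. Since $d\ge2$, edges through $x$ can be bent to avoid $x$, within $\mathcal B$ and at total cost at most $D$. □

### 3.2 A Price for Spare Capacity

For a loaded path $P$ of length $L$ and a *price* $h\in[D/2,D]$, define the *budget*

$$B_h(P):=cL+h\sum_im_i(1-\omega_{v_i}). \tag{5}$$

We will show that, at a suitable price, the budgets pay for the connections to $x$ up to $O(\mathcal E)$.

For a full path, put

$$r(t):=|P(t)-x|,\qquad\delta:=\min r,\qquad R:=\max r,$$

$$A(t):=\sum_{i:\,t_i<t}m_i,\qquad w:=\sum_im_i\omega_{v_i}.$$

Then $0<\delta\le D\le R$, $0\le w\le2$ and $B_h=cL+h(1-w)$. The function $A$ is nondecreasing and left-continuous, hence lower semicontinuous.

A full path can take one of three *roles*. At price $h$ it is admissible as

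- *neutral*, if $\delta\le B_h$;
- a *supplier*, if $2r(t)+2hA(t)-h\le B_h$ for some $t$ with $A(t)\le\frac12$;
- a *receiver*, if $h+\frac12(R-2h)^+\le B_h$.

A supplier will bring a salesman from $x$ to $u$ and earn $h$. A receiver will use that salesman and pay $h$.

**Lemma 3.4** *Let $P$ be a full path and $h\in[D/2,D]$.*

*(a) If $\delta\ge h$, then $P$ is admissible as a receiver.*

*(b) If $\delta\le h=D/2$, then $P$ is admissible as neutral.*

*(c) If $\delta\le h$, then $P$ is admissible as neutral or as a supplier.*

*Proof* Let $\theta(t)$ be the angle between $P(t)-x$ and $u-x$. Since $P$ avoids $x$, this function is Lipschitz. Moreover, $\theta(0)=0$ and $(r')^2+r^2(\theta')^2\le1$ almost everywhere. For $0\le s\le\delta$, the Cauchy–Schwarz inequality gives

$$1\ge s|\theta'|+\sqrt{1-s^2/r^2}\;|r'|.$$

The square root is at least $\sqrt3/2$ where $r\ge2s$. The function $r$ takes every value in $[\delta,R]$, and $w\le c\int_0^L|\theta'|$. Integrating, and using $c\sqrt3\ge1$, we obtain

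$$cL\ge sw+\tfrac12\big(R-\max\{2s,\delta\}\big)^+. \tag{6}$$

(a) Take $s=h$ in (6). Since $\delta\le D\le2h$, we get $B_h\ge h+\frac12(R-2h)^+$.

(b) Take $s=\delta$. Since $R\ge D=2h$, we get $cL\ge\delta w+h-\delta$. Therefore

$$B_h\ge\delta+(h-\delta)(2-w)\ge\delta.$$

(c) Define

$$\Omega(t):=\min\Big\{2,\ c\int_0^t|\theta'|\Big\},\qquad g:=\min_t\big(r(t)+hA(t)\big).$$

The minimum defining $g$ is attained at some $t_0$. We have $\Omega'\ge0$, $r\Omega'\le c$ and $\omega_{v_i}\le\Omega(t_i)$. Hence

$$w\le\sum_im_i\Omega(t_i)=\int_0^L(1-A)\,\Omega'\,dt.$$

Since $0\le\Omega(L)\le2$, it follows that

$$cL-hw\ge\int_0^L(r+hA-h)\,\Omega'\,dt\ge(g-h)\,\Omega(L)\ge-2(h-g)^+.$$

If $g\ge h$, then $B_h\ge h\ge\delta$, and $P$ is admissible as neutral. Otherwise,

$$B_h\ge2g-h=2r(t_0)+2hA(t_0)-h.$$

If $A(t_0)\le\frac12$, then $P$ is admissible as a supplier. If $A(t_0)>\frac12$, then $B_h\ge2r(t_0)\ge\delta$, and $P$ is admissible as neutral. □

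The next lemma finds a price at which supply meets demand.

**Lemma 3.5** *For some $h\in[D/2,D]$, the full paths can be given admissible roles so that the numbers of suppliers and receivers differ by at most one.*

*Proof* The *balance* of an assignment of roles is the number of suppliers minus the number of receivers. Let $H_-$ be the set of prices at which some admissible assignment has balance at most zero. Define $H_+$ in the same way for balance at least zero.

For each path and role, the admissible prices form a closed set. For the supplier role, this holds because the pairs $(t,h)$ satisfying the two conditions form a compact set. Thus $H_-$ and $H_+$ are closed.

By Lemma 3.4(a) and (c), these two sets cover $[D/2,D]$. Parts (a) and (b) give $D/2\in H_-$. Since $\delta\le D$, part (c) gives $D\in H_+$. As the interval is connected, the two sets have a common point $h$.

At this price, pass from an assignment of nonpositive balance to one of nonnegative balance, changing one path at a time. Each step changes the balance by at most two. Some assignment on the way therefore has balance in $\{-1,0,1\}$. □

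### 3.3 Construction of the New Tours

*Proof of Theorem 3.1* Take the family of Lemma 3.3, and the price and roles of Lemma 3.5. There are at most $2|S|/q$ full paths. We use every part of the family exactly once and bound the length that is added.

*Long tours.* Attach each long tour to $x$ by two copies of the segment $xu$. This adds $2D$, while its budget is at least $8cD-2h\ge2D$.

*Exceptional paths.* Set aside the light path, if there is one. Set aside at most two full paths, so that suppliers and receivers are equally many and the number of neutral paths is even. Join both ends of each path set aside to $x$. This adds at most $6D\le B_h+7D$ for each of at most three paths.

*Neutral paths.* Pair and join them by Lemma 3.2(a), at total cost $O(\mathcal E)$. A pair $P,P'$ gives a closed path of load $2$. Attach it to $x$ by two copies of a shortest segment. This adds

$$2\min\{\delta(P),\delta(P')\}\le B_h(P)+B_h(P')$$

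at most.

*Suppliers and receivers.* Match them arbitrarily. Consider a supplier $P$, with the time $t$ from the definition of its role, and its receiver $Q$. Put $a=A(t)\le\frac12$.

Cut $P$ at $t$ into an initial part of load $a$ and a final part of load $1-a$. Cut $Q$ into an initial part of load $1-a$ and a final part of load $a$, called its *remnant*. Form two paths from $x$:

1. go to $P(t)$ and follow the final part of $P$;
2. go to $P(t)$, follow $P$ backwards to $u$, and then follow the initial part of $Q$.

Both have load at most $1$, and together they add $2|P(t)-x|$. The total number of these paths is even. By Lemma 3.2(a), they can be joined in pairs into closed paths through $x$ of load at most $2$, at total cost $O(\mathcal E)$.

*Remnants.* By Lemma 3.2(b), join all remnants into one closed path, at cost $O(\mathcal E)$. Identify the weight on this path, in order, with an interval $[0,\Lambda)$. Let $\rho(s)$ be the distance from $x$ to the customer that owns position $s$.

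Choose $\tau$ uniformly in $[0,2)$. Cut the path at its starting point and at the positions $\tau,\tau+2,\ldots$ below $\Lambda$. Join both ends of each piece to $x$. Each piece has load at most $2$, and the expected added length is at most

$$10D+\int_0^\Lambda\rho(s)\,ds\le10D+\sum_{(P,Q)}a\,R(Q).$$

Fix a value of $\tau$ for which the added length satisfies this bound. The total charged to a matched pair is then

$$\begin{aligned}2|P(t)-x|+aR(Q)&\le\big[2|P(t)-x|+2ha-h\big]+\big[h+\tfrac12(R(Q)-2h)^+\big]\\&\le B_h(P)+B_h(Q).\end{aligned}$$

*Total cost.* Let $\mathcal L\le C(u,S)+O(\mathcal E)$ be the length of the family. We have added at most the sum of all budgets plus $O(\mathcal E)$. By (5), that sum equals

$$c\mathcal L+\frac{2h}q\sum_{v\in S}(1-\omega_v).$$

Since $0<h\le D$, Lemma 3.1 completes the proof. □

## 4 Worst-Case Analysis of the Weber Point

The tight examples use the following lower bound. It is a version of [18, Theorem 5 of the arXiv version], and we include the short proof.

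**Lemma 4.1** *In the Euclidean or rectilinear plane, suppose that every customer has norm at least $1$. Then $C(0,S)\ge T(S)+2|S|/q-16$.*

*Proof* There are at least $|S|/q$ nonempty tours. From each, delete the part before its first point of norm $1$ and the part after its last such point. This removes length at least $2$ per tour. The remaining paths visit all customers, and their endpoints lie on the unit circle of the norm, which has length at most $8$. As in Lemma 3.2(b), they can be joined into one closed path at cost at most $16$. □

We can now prove the main result.

**Theorem 4.1** *Let the customers be independent in Euclidean $\mathbb R^d$, $d\ge2$, and let $N\ge2$. Every quasi-median $x$ satisfies*

$$z(x)\le\big(1+c^*+K'_dN^{-1/d}\big)z^*,$$

*where $K'_d$ depends only on $d$. The constant is tight: there are deterministic instances with $N\to\infty$ in which $z(x)/z^*\to1+c^*$ for every choice of quasi-medians.*

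*Proof* Fix $u\ne x$, and put $Z:=\sum_{v\in S}\cos\theta_v$. The one-sided derivative of $y\mapsto|v-y|$ at $x$, in the unit direction towards $u$, is $-\cos\theta_v$. This also holds for $v=x$. By (3) and dominated convergence, $\mathbb EZ\le q$.

Independence gives $\operatorname{Var}Z\le\mathbb E|S|=qN$. Therefore

$$\frac{\mathbb EZ^+}{q}\le1+\sqrt{N/q}\le1+\sqrt N.$$

The definition of $c^*$ gives $1-\min\{2,c^*\theta\}\le\cos\theta$ on $[0,\pi]$. Apply Theorem 3.1 with $c=c^*$, take expectations and use Jensen's inequality:

$$z(x)\le(1+c^*)z(u)+2D(1+\sqrt N)+K_dD(1+N)^{1-1/d}.$$

By (4), $D\le2z(u)/N$. Since $\sqrt N\le N^{1-1/d}$ and $u$ is arbitrary, the upper bound follows.

For tightness, identify a plane in $\mathbb R^d$ with $\mathbb C$. Fix $\theta\in(\pi/2,\pi]$ and put $\gamma=-\cos\theta$. For large $k$, let

$$s=k^3,\qquad q=k^4,\qquad m=k(q-2s)=(k-2)q. \tag{7}$$

The instance consists of:

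- $m$ customers at each of $e^{\mathrm i\theta}$ and $e^{-\mathrm i\theta}$;
- $\lfloor2\gamma m\rfloor$ customers at $u=1$;
- one customer at each point $(1+j/k^2)\,e^{\pm\mathrm i(\ell-1/2)\theta/s}$, for $1\le j\le2k$ and $1\le\ell\le s$.

The last group has $4ks=4q$ customers, lying on $4k$ arcs. Thus $N=2k(1+\gamma)+O(1)$.

A tour from $u$ can go out along one arc, serve $q-2s$ customers at $e^{\pm\mathrm i\theta}$, and return along another arc on the same side. Its length is $2\theta+O(1/k)$. With $2k$ such tours we serve everyone except the customers at $u$, who cost nothing. Hence

$$z^*\le z(u)\le4k\theta+O(1).$$

For large $k$, the customers on the arcs are at mutual distance at least $2\sin(\theta/2s)$. So $T(S)\ge4k\theta-o(k)$, and Lemma 4.1 gives

$$z(0)\ge4k(\theta+1+\gamma)-o(k).$$

Consequently,

$$\liminf_{k\to\infty}\frac{z(0)}{z^*}\ge1+\frac{1-\cos\theta}{\theta}. \tag{8}$$

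Now take $\theta=\theta^*$, and let $x_k$ be quasi-medians. They are bounded, by (4). The functions $W/|S|$ converge locally uniformly to

$$y\mapsto\frac{|y-e^{\mathrm i\theta}|+|y-e^{-\mathrm i\theta}|+2\gamma|y-1|}{2+2\gamma}.$$

This function is strictly convex, because the three points are not collinear, and its gradient vanishes at $0$. By (3), $W(x_k)/|S|\le W(0)/|S|+|x_k|/N$. Hence $x_k\to0$. By (2), $z(x_k)=z(0)+o(k)$, so (8) holds with $x_k$ in place of $0$. □

We say that the mean demand is *symmetric about $x$* if the measure $U\mapsto\mathbb E|S\cap U|$ is invariant under $v\mapsto2x-v$. Uniform demand on a circular service zone is an example. By convexity, $x$ is then a Weber point.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, if the mean demand is symmetric about $x$, then*

$$z(x)\le\Big(1+\frac2\pi+K'_dN^{-1/d}\Big)z^*,$$

*and the constant $1+2/\pi$ is tight as $N\to\infty$.*

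*Proof* Apply Theorem 3.1 with $c=2/\pi\ge1/\sqrt3$, and put $Z:=\sum_{v\in S}(1-2\theta_v/\pi)$. The terms lie in $[-1,1]$. The reflection replaces $\theta_v$ by $\pi-\theta_v$ for $v\ne x$, and a customer at $x$ contributes $-1$. Hence $\mathbb EZ\le0$, and the previous estimates apply.

The instance in the previous proof is symmetric about $0$ when $\theta=\pi$. Thus (8) proves tightness. □

The next theorem shows that neither the Euclidean norm nor independence can be dropped from Theorem 4.1.

**Theorem 4.3** *As $N\to\infty$, the constant $2$ in Proposition 2.1 is tight for every choice of quasi-medians in each of the following cases:*

*(a) deterministic customers in the rectilinear plane;*

*(b) two equally likely realizations in the Euclidean plane.*

*Proof* We use the parameters (7), with $k$ large, and $u=(1,0)$.

(a) Place $m$ customers at each of $(0,\pm1)$ and $2m-6q$ customers at $u$. Place one customer at each point $(1+j/k^2)(1-\ell/s,\pm\ell/s)$, for $1\le j\le2k$ and $1\le\ell\le s$. Then $N=4k+O(1)$.

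At least $2m$ customers have first coordinate zero, and at most $2m-2q$ do not. The second coordinates are symmetric about zero, and at least $2q$ of them vanish. Thus $W(y)\ge W(0)+2q\|y\|_1$, and $0$ is the only quasi-median.

The tours used in the proof of Theorem 4.1 now give $z(u)\le8k+O(1)$. The $4ks$ single customers are at mutual distance at least $2/s$, so $T(S)\ge8k$. Lemma 4.1 gives $z(0)\ge16k-O(1)$.

(b) The first realization has $m-5q$ customers at $u$. The second has $m$ customers at $0$ and one at each point $(\ell/s,j/k^2)$, for $1\le j\le2k$ and $1\le\ell\le s$. There are $2q$ single customers. The triangle inequality gives $W(y)\ge W(0)+\frac32q|y|$, so $0$ is the only quasi-median.

From $u$, the two realizations cost $0$ and at most $2k+O(1)$. From $0$, the first costs $2(k-7)$. The second costs at least $2k$, because its $2ks$ single customers are at mutual distance at least $1/s$. □

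## 5 Approaches based on the Mean Demand

We now consider other rules that select a point from the *normalized mean demand* $U\mapsto\mathbb E|S\cap U|/\mathbb E|S|$. We call a rule *continuous* if its outputs converge whenever these probability measures converge weakly with uniformly bounded supports. We need a lower bound for routes whose distance from the facility varies.

**Lemma 5.1** *Let $P_1,\ldots,P_k$ be simple plane curves, each made of finitely many segments and circular arcs. Suppose that $P_j$ runs from $u$ to $y_j$ and has length $L_j$. For a point $x$ and $h>0$, let $V_j$ be the total variation of $\phi(y):=\min\{|y-x|,h\}$ along $P_j$.*

*For every $\varepsilon>0$ there are a capacity $q$ and an instance $S$, formed by $k$ groups of $q$ customers, such that*

$$C(u,S)\le2\sum_jL_j+\varepsilon,\qquad C(x,S)\ge2\sum_j\big(L_j+\phi(y_j)-V_j\big)-\varepsilon.$$

*Group $j$ lies within distance $\varepsilon$ of $P_j$, and at least $(1-\varepsilon)q$ of its customers are at $y_j$.*

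*Proof* Take two translates of each $P_j$ by small generic vectors, so that any two of the $2k$ translates meet in finitely many points. Let $\Gamma$ be their union.

If $r$ denotes the distance from $x$ along a curve, the variation of $\phi$ is $\int\mathbf 1_{\{r<h\}}|r'|$. Also, $r'=0$ almost everywhere on $\{r=h\}$. By the reverse Fatou lemma, the variation along a translate of $P_j$ is at most $V_j+o(1)$ as the vector tends to zero. For small enough vectors, therefore,

$$\int_\Gamma(1-|\partial\phi|)\ge2\sum_j(L_j-V_j)-\varepsilon/2, \tag{9}$$

where $\partial\phi$ is the derivative along $\Gamma$ and the integral is with respect to length.

For large $q$, let group $j$ have $\lfloor\sqrt q\rfloor$ equally spaced customers on each translate of $P_j$, and its other customers at $y_j$. Call the instance $S_q$. One tour per group gives the bound on $C(u,S_q)$, provided the vectors are small enough.

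Take optimal solutions for $x$ with $2k+1$ tours, some possibly trivial. Their lengths are bounded in $q$. By the Arzelà–Ascoli theorem, along a suitable subsequence the tours converge uniformly to closed Lipschitz curves $g_1,\ldots,g_{2k+1}$ through $x$. These curves cover $\Gamma$, and their total length is at most $\liminf_qC(x,S_q)$.

In each solution, the sum over the tours of the maximum of $\phi$ is at least $q^{-1}\sum_{v\in S_q}\phi(v)$. These maxima converge, and $\phi(x)=0$. Hence

$$\sum_i\int|(\phi\circ g_i)'|\ge2\sum_j\phi(y_j). \tag{10}$$

The function $|g_i'|-|(\phi\circ g_i)'|$ is nonnegative. At almost every time at which $g_i$ lies in $\Gamma$, it equals $(1-|\partial\phi(g_i)|)\,|g_i'|$, read as zero when $g_i'=0$. Since the curves cover $\Gamma$, the area formula gives

$$\sum_i\int\big(|g_i'|-|(\phi\circ g_i)'|\big)\ge\int_\Gamma(1-|\partial\phi|). \tag{11}$$

Add (10) and (11), apply (9), and take $q$ large. □

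**Theorem 5.1** *Let $\mu$ be the uniform distribution on a circle in the Euclidean plane, and let $x$ be any point of the plane. There are deterministic instances in a fixed bounded set, with $N\to\infty$ and normalized demands converging weakly to $\mu$, such that*

$$\liminf_{k\to\infty}\frac{z(x_k)}{z^*}\ge1+\frac{32}{32+9\pi}>1.53$$

*for every sequence $x_k\to x$. In particular, this lower bound holds for every continuous rule.*

*Proof* After a similarity, the circle has centre $0$ and radius $\sqrt2$ in $\mathbb C$, and $x=-t$ with $t\ge0$. Put $u=1$ and $h=1+t/\sqrt2$.

For $\alpha\in[0,\pi]$, we define a curve $P_\alpha$ from $u$ to $y_\alpha=\sqrt2e^{\mathrm i\alpha}$. If $\alpha\le\pi/4$, it is the segment. Otherwise, put $\beta=\alpha-\pi/4$, follow the unit circle counterclockwise to $e^{\mathrm i\beta}$, and then follow the tangent to $y_\alpha$. In both cases,

$$L_\alpha\le1+(\alpha-\pi/4)^+. \tag{12}$$

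If $\alpha\le\pi/4$, the curve has real part at least $1$, so $\phi=h$ on it.

If $\alpha>\pi/4$, the distance from $x$ is nonincreasing along the arc and convex along the tangent. Thus $\phi$ is first nonincreasing and then nondecreasing. Since $\phi(u)=h$,

$$\phi(y_\alpha)-V_\alpha=2\min_{P_\alpha}\phi-h.$$

The minimum is attained on the tangent, all of whose points are at distance at least $1+t\cos\beta$ from $x$. This number is at least $h$ for $\alpha\le\pi/2$, and at most $h$ for $\alpha>\pi/2$. Hence

$$\phi(y_\alpha)-V_\alpha\ge\begin{cases}h,&0\le\alpha\le\pi/2,\\ 2+2t\cos(\alpha-\pi/4)-h,&\pi/2<\alpha\le\pi.\end{cases} \tag{13}$$

The averages over $[0,\pi]$ of the right-hand sides of (12) and (13) are $1+9\pi/32$ and $1$, respectively.

Apply Lemma 5.1, with $\varepsilon=1/k$, to the curves with $\alpha=(j-\frac12)\pi/k$, $1\le j\le k$, and to their mirror images in the real axis. Then $N=2k$, the normalized demands converge to $\mu$, and

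$$z(u)\le4k(1+9\pi/32)+o(k),\qquad z(x)-z(u)\ge4k-o(k).$$

By (2), replacing $x$ by $x_k$ changes the cost by $o(k)$. Since $z^*\le z(u)$, the bound follows. For a continuous rule, take $x$ to be its value at $\mu$. □

## 6 Conclusions

We determined the worst-case loss caused by placing a single facility at the Weber point and designing the tours afterwards, for unit demands and a growing number of tours. With independent customers and Euclidean distances in fixed dimension $d\ge2$, the ratio is exactly $1+c^*\approx1.7246$. It falls to $1+2/\pi$ at the centre of a symmetric mean demand. It rises to $2$ with rectilinear distances or correlated customers.

Two questions remain open. The constants are asymptotic in $N$, and we have not determined the exact ratio for a small number of tours. We have also not determined the best ratio attainable from the mean demand alone: in the plane, continuous rules cannot go below $1.53$, while the Weber point attains $1+c^*$.
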